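# The Price of Interaction in LP Decoding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, McSherry and Talwar showed that linear programming reconstructs a database $x\in\mathbb R^n$ from $m=O(n)$ Gaussian queries when any fraction below $\rho^*\approx0.239$ of the answers is arbitrary. Their curator sees every query before answering any. We study curators who do not see future queries. Throughout, the queries are i.i.d. Gaussian, $x$ is fixed in advance, and $n\to\infty$ with $m/n$ fixed.

Our main result concerns *interactive* curators, who answer each query before seeing the next. For all large ratios $m/n$, the number of arbitrary answers that LP decoding tolerates is
$$\rho^*m-c^*n\ln(m/n)\pm O(n),\qquad c^*=\tfrac18\sqrt{\pi/\ln2}\approx0.266 .$$
For *non-interactive* curators we find the exact critical ratio at every error rate below $\rho^*$. As $\varepsilon\to0$, error rate $\rho^*-\varepsilon$ therefore costs LP decoding $(c^*+o(1))\,n/\varepsilon$ queries against non-interactive curators, and $(c^*+o(1))\,n\ln(1/\varepsilon)/\varepsilon$ against interactive ones. The best previous bound for either class was $O(n/\varepsilon^2)$. As $m/n\to1$, we show that to first order interactive errors are no worse than random ones.

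**Keywords:** Privacy, LP Decoding, Causal Adversaries, Phase Transitions

## 1. INTRODUCTION

LP decoding is used in two settings. In error correction [5], it recovers $x$ from a corrupted copy of $Ax$, and the adversary knows the code $A$. In the attacks on statistical databases that began with Dinur and Nissim [12], the rows of $A$ are an attacker's queries, and the errors come from a curator.

Dwork, McSherry and Talwar [15] treated both settings with one theorem. For Gaussian $A$ and large $m/n$, the tolerable error rate tends to $\rho^*\approx0.239$. They asked how it depends on $m/n$.

For this question the two settings differ, because a curator need not be shown $A$. A non-interactive curator commits to a release before any query is drawn. An interactive curator can be made to answer each query before receiving the next. We call a curator who sees all of $A$ first *omniscient*.

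All three have limiting threshold $\rho^*$, but they approach it at different speeds. At error rate $\rho^*-\varepsilon$, with $n\to\infty$ and then $\varepsilon\to0$, LP decoding needs the following numbers of Gaussian queries.

| Curator | Necessary and sufficient | Reference |
|---|---|---|
| non-interactive | $(c^*+o(1))\,n/\varepsilon$ | Theorem 11 |
| interactive | $(c^*+o(1))\,n\ln(1/\varepsilon)/\varepsilon$ | Theorem 4 |
| omniscient | $\Theta(n/\varepsilon^2)$ | [18], Proposition 10 |

Our results, all for a database fixed before the queries are drawn, are these.

1. For large $m/n$ we determine, to within $O(n)$, how many errors are tolerated from interactive curators. The guarantee holds against computationally unbounded curators, and the matching curator is efficient.

2. For each $\rho<\rho^*$ we give a two-variable formula for the critical ratio against non-interactive curators. The release may be any function of the database. Nevertheless, a curator who looks at a single linear function of the query is extremal.

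3. As the redundancy $\delta=1-n/m$ tends to zero, the interactive threshold is $(1+o(1))\,\delta/(2\ln(1/\delta))$. This is the threshold for random errors. It exceeds the Donoho–Tanner guarantee for omniscient errors [14] by a factor of $e$.

4. All our guarantees hold in the mixed error model of [15]. If the remaining answers are off by at most $\alpha$, the reconstruction is off by $O(\alpha)$.

The logarithm has the same origin as logarithmic regret in online learning. To defeat the decoder cheaply, the curator must corrupt the queries best aligned with some direction $z$. The best $z$ depends on the whole matrix. An interactive curator can only track it, and pays for the answers given while its estimate was poor.

Our lower bounds concern LP decoding. They do not say that the curators we construct are private.

**Related Work.** The proof in [15] uses about $n/\varepsilon^3$ queries. Karmalkar and Price [18] reduced this to $O(n/\varepsilon^2)$. Both results allow omniscient curators, and we know of no better bound for the two restricted classes. For errors independent of $A$, the answer is the weak threshold of Donoho and Tanner [13, 14]; see also [20, 7]. That theory does not cover even non-interactive curators, whose errors depend on the query. Dwork and Yekhanin [16] tolerate more errors with other queries and another decoder. Cohen and Nissim [9] ran a version of the LP attack against a production system.

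Causal adversaries have been studied for codes over finite alphabets [10, 8]. In robust statistics, Blanc and Valiant [2] show that oblivious and adaptive contamination are equivalent up to a polynomial change in sample size. Canonne et al. [6] separate the two for mean testing.

Several of our tools are borrowed.

- Section 3 integrates exponential supermartingales over the parameter, as in online learning [24, 22]. Its curator resembles the adversaries for strongly convex games in [1], and is analyzed by Gaussian conditioning [3].
- In Section 4, the calculation for a single direction is of the kind done by Candès and Sur [4] for logistic regression. The reduction to that case uses Föllmer's drift (see [19]) and the covariance of smoothed gradients (see [11]).
- Section 5 adapts the Gaussian width calculation of [20, 7].

## 2. NOTATION AND PRELIMINARIES

We write $|x|$ for the $\ell_1$ norm and $\|x\|$ for the $\ell_2$ norm, and $u_\pm=\max(\pm u,0)$. As in [15], $e\in\mathbb R^m$ is *$(\rho,\alpha)$-small* if at most $\rho m$ of its entries exceed $\alpha$ in magnitude.

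We fix $\kappa>1$, put $m=\lceil\kappa n\rceil$, and let $n$ grow. The letters $c,C$ denote positive absolute constants that may change from line to line. *With overwhelming probability* means with probability $1-e^{-\Omega(n)}$. The rate may depend on fixed parameters such as $\kappa$, but not on the curator.

The variables $G,G'$ are independent standard normals, with density $\varphi$. For $\theta\in[0,1]$ let $U_\theta=\sqrt{1-\theta^2}\,G+\theta G'$. Put
$$t=\sqrt{2\ln2},\qquad \varphi_0=\varphi(0)=2\varphi(t),\qquad \rho^*=\Pr[|G|>t],\qquad c^*=\frac1{8t\varphi_0}.$$
Define $t_\rho$ by $\Pr[|G|>t_\rho]=\rho$, and let $s_\rho(u)=\operatorname{sgn}(u)\,\mathbf 1[|u|>t_\rho]$.

### 2.1 Curators

The database $x$ is fixed first. The rows $a_1,\dots,a_m$ of $A$ are independent $N(0,I_n)$ vectors, and the answers are $y=Ax+e$. LP decoding returns any minimizer $x'$ of $|y-Ax'|$.

A curator is *interactive* if $e_i$ is a measurable function of $x$, private coins, and $a_1,\dots,a_i$. It is *non-interactive* if it first computes a release from $x$ and its coins, and each answer is then obtained from the release and that query alone by one fixed, possibly randomized, procedure. Given the release, the pairs $(a_i,e_i)$ are then i.i.d. Non-interactive curators are a special case of interactive ones.

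Fix $\kappa$ and a class of curators.

- The rate $\rho$ is *safe* if there is $K=K(\rho,\kappa)$ such that, for every $x$, every $\alpha\ge0$ and every curator in the class, the following holds with overwhelming probability: if $e$ is $(\rho,\alpha)$-small, then every minimizer satisfies $\|x'-x\|\le K\alpha$.
- The rate $\rho$ is *fatal* if for some curator in the class and every $x$, with probability $1-o(1)$, the vector $e$ is $(\rho,0)$-small and $x$ is not a minimizer.

In the fatal case, scaling up $e$ moves all minimizers as far from $x$ as the curator wishes.

### 2.2 LP Decoding

Let $s_i=\operatorname{sgn}(e_i)\mathbf 1[|e_i|>\alpha]$, and call answer $i$ *wild* if $s_i\ne0$. Define
$$h(0,u)=-|u|,\qquad h(\pm1,u)=\pm u,\qquad H(z)=\sum_ih(s_i,a_i\cdot z).$$

**Lemma 1.** *If $H(z)\le-\eta m$ for all unit $z$, where $\eta>0$, then $\|x'-x\|\le2\alpha/\eta$. If $\alpha=0$ and $H(z)>0$ for some $z$, then $x$ is not a minimizer.*

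*Proof.* For every $u$ we have $|e_i|-|e_i-u|\le h(s_i,u)+2\alpha$. With $z=x'-x$ this gives $0\le|e|-|e-Az|\le-\eta m\|z\|+2\alpha m$. If $\alpha=0$, then $|e|-|e-\lambda Az|=\lambda H(z)$ for small $\lambda>0$. □

It is convenient to charge the curator $2t$ for each wild answer. Let
$$\ell(s,u)=h(s,u)-2t(|s|-\rho^*),\qquad L(z)=\sum_i\ell(s_i,a_i\cdot z).$$
Then $\max_s\ell(s,u)=2(|u|-t)_+-|u|+2t\rho^*$. Since $E(|G|-t)_+=\varphi_0-t\rho^*$ and $E|G|=2\varphi_0$,
$$E\max_s\ell(s,G)=0.\tag{1}$$

### 2.3 Gaussian matrices

For $\gamma\le1$, the unit sphere of $\mathbb R^n$ has a $\gamma$-net of size at most $(3/\gamma)^n$. Let $\Gamma$ be a $d\times N$ standard Gaussian matrix, and let $g\in\mathbb R^d$, $g'\in\mathbb R^N$ be independent standard Gaussian vectors. The *width* of $\mathcal T\subseteq\mathbb R^N$ is $\operatorname{wd}(\mathcal T)=E\sup_{\tau\in\mathcal T}g'\cdot\tau$.

**Fact 2** ([17, 23]). *For $u>0$, each of the following fails with probability at most $2e^{-u^2/2}$.*

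*(a) The $\min(d,N)$ singular values of $\Gamma$ lie within $\sqrt{\min(d,N)}+u$ of $\sqrt{\max(d,N)}$.*

*(b) For a given subset $\mathcal T$ of the unit sphere, $\inf_{\mathcal T}\|\Gamma\tau\|\ge\sqrt{d-1}-\operatorname{wd}(\mathcal T)-u$.*

*(c) For a given subset $\mathcal T$ of the unit ball, $\sup_{\mathcal T}\|\Gamma\tau\|\le\sqrt d+\operatorname{wd}(\mathcal T)+u$.*

In particular, with overwhelming probability $\|A\|\le3\sqrt m$, and so $|Az|\le3m\|z\|$ for all $z$.

**Fact 3** (Gordon's comparison, in the form of [21]). *For compact $\mathcal U\subset\mathbb R^N$, $\mathcal V\subset\mathbb R^d$, continuous $\psi(u,v)$, and real $b$,*
$$\Pr\Big[\min_{u\in\mathcal U}\max_{v\in\mathcal V}\big(v\cdot\Gamma u+\psi\big)<b\Big]\le2\Pr\Big[\min_{u\in\mathcal U}\max_{v\in\mathcal V}\big(\|u\|\,g\cdot v+\|v\|\,g'\cdot u+\psi\big)\le b\Big].$$

Changing signs gives the same comparison for the upper tail of $\max_u\min_v$.

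## 3. LP DECODING: INTERACTIVE CURATORS

**Theorem 4.** *There are absolute constants $C_0,\kappa_0$ such that the following holds for interactive curators whenever $\kappa\ge\kappa_0$. Every rate below $\rho^*-(c^*\ln\kappa+C_0)/\kappa$ is safe, and every rate above $\rho^*-(c^*\ln\kappa-C_0)/\kappa$ is fatal.*

We first outline the proof of safety. Let $\beta=2\varphi_0$, and let $\sigma$ be the uniform probability measure on the unit sphere.

Before each query, the curator has in effect chosen a rule for answering it. Every rule favors one direction $\zeta$. At distance $\omega$ from $\zeta$, the rule loses about $\varphi_0\omega^2$ in mean and gains at most $\omega^2$ in variance. These effects cancel in $e^{\beta L(z)}$, which is therefore nearly a supermartingale. This will give $\int e^{\beta L}d\sigma\le e^{O(n)}$.

A large value of $L$ persists over a cap of radius $\kappa^{-1/2}$. Hence $\beta\max L\le\frac n2\ln\kappa+O(n)$.

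### 3.1 A single query

A *rule* is a measurable map $s:\mathbb R^n\to\{-1,0,1\}$. Its *regret* at a unit vector $z$ is $D(z)=-E\,\ell(s(a),a\cdot z)$, where $a\sim N(0,I_n)$. The function $D$ is 1-Lipschitz, and $0\le D\le C$ by (1).

**Lemma 5.** *Let $v=E[s(a)a]$ and $\zeta=v/\|v\|$, with $\zeta$ a fixed unit vector if $v=0$. For every unit $z$,*
$$\varphi_0\|z-\zeta\|^2\le D(z)\big(1+C\sqrt{D(z)}\big).$$

*Proof.* Write $\omega=\|z-\zeta\|$, $D=D(z)$ and $p=\Pr[s(a)\ne0]$. Let
$$R(s,u)=(|u|-t)_+-su+t|s|.$$
Checking the cases $s=0$ and $s\ne0$ gives
$$\max_{s'}\ell(s',u)-\ell(s,u)=2R(s,u)-2(su)_-,\qquad R(s,u)\ge2(su)_- .$$
For $s\ne0$ we also have $R(s,u)\ge(t-su)_+$.

Let $\bar R(z)=E\,R(s(a),a\cdot z)$. Then
$$\bar R(z)=\varphi_0-t\rho^*+tp-v\cdot z=\bar R(\zeta)+\tfrac12\|v\|\omega^2.\tag{2}$$
By (1),
$$D=2\bar R(z)-2E(s(a)\,a\cdot z)_-,\qquad\text{and so}\qquad \bar R(z)\le D\le2\bar R(z).\tag{3}$$
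For $s\ne0$ we have $-s\,a\cdot z\le(t-s\,a\cdot\zeta)+(|a\cdot(z-\zeta)|-t)$. Hence
$$E(s(a)\,a\cdot z)_-\le\bar R(\zeta)+E(\omega|G|-t)_+\le\bar R(\zeta)+C\omega^3.$$
With (2) and (3), this gives
$$D\ge\|v\|\omega^2-C\omega^3.\tag{4}$$

Next we bound $\|v\|$ from below. For $\lambda\ge0$ we have $su\le(|u|-t-\lambda)_++(t+\lambda)|s|$. Therefore
$$D\ge\bar R(z)\ge\int_0^\lambda\Pr[|G|>t+u]\,du-\lambda p\ge\lambda(\rho^*-p)-\lambda^2.$$
Optimizing over $\lambda$ shows $p\ge\rho^*-2\sqrt D$. By (2), $\|v\|\ge v\cdot z\ge\varphi_0-C\sqrt D$.

If $D$ is below a small constant, then $\|v\|\ge\varphi_0/2$, and (2) and (3) give $\omega^2\le CD$. Otherwise $\omega^2\le4\le CD$. Substituting the bounds on $\|v\|$ and $\omega$ in (4) gives $\varphi_0\omega^2\le D+CD^{3/2}$. □

We record a special case. Let $\rho=\rho^*-\varepsilon$ with $0\le\varepsilon\le0.1$, and consider the rule $s_\rho(a\cdot u_0)$ for a unit vector $u_0$. Here $\zeta=u_0$, $\|v\|\le\varphi_0$, and $\bar R(\zeta)\le\varepsilon(t_\rho-t)\le C\varepsilon^2$. If $z\cdot u_0=\sqrt{1-\theta^2}$, then $\theta^2\le\omega^2\le\theta^2+\theta^4$. So Lemma 5, (2) and (3) give
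$$-E\,h(s_\rho(G),U_\theta)=2t\varepsilon+D,\qquad\frac{\varphi_0\theta^2}{1+C\sqrt D}\le D\le\varphi_0\theta^2+\theta^4+C\varepsilon^2.\tag{5}$$

For a general rule, define
$$Y(z)=\ell(s(a),a\cdot z)-\ell(s(a),a\cdot\zeta)-D(\zeta).$$

**Corollary 6.** *There are absolute constants $C_1\ge1$ and $b_0>0$ such that, for every rule and every unit $z$:*

*(a) $E\,e^{\beta(1-\mu)Y(z)}\le1$ whenever $\min(1,C_1\sqrt{D(z)})\le\mu\le1$;*

*(b) $E\,e^{b_0Y(z)}\le e^{-b_0D(z)/2}$.*

*Proof.* The variable $X=Y(z)+D(z)$ is the centering of a variable bounded in magnitude by $|a\cdot(z-\zeta)|$. So $EX^2\le\omega^2$ and $|X|\le|a\cdot(z-\zeta)|+\omega$. For $0\le b\le\beta$, Taylor's theorem gives $Ee^{bX}\le1+\frac12b^2\omega^2(1+C\omega)$. By Lemma 5,
$$\ln E\,e^{bY(z)}\le bD(z)\Big(\frac b\beta\big(1+C_1\sqrt{D(z)}\big)-1\Big).$$
Both claims follow, the second because $D$ is bounded. □

### 3.2 The net argument

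Fix the curator's coins. Given $a_1,\dots,a_{i-1}$, the sign $s_i$ is a rule applied to $a_i$. Let $D_i,\zeta_i,Y_i$ be the corresponding objects. The first two are *predictable*, that is, determined by $a_1,\dots,a_{i-1}$.

Corollary 6(a) leaves a fraction $\mu$ of each $Y_i(z)$ unaccounted for. This fraction is large only when the regret is large, and such queries can be handled with coarse nets.

For $j\ge1$ let $\tau_j=2^{-j}/(2C_1)$. Fix a $(\tau_j^2/8)$-net $N_j$ of size at most $e^{Cjn}$, and let $\pi_j(z)$ be the first point of $N_j$ nearest to $z$. Define
$$I_j(z)=\{i:D_i(\pi_j(z))\ge\tau_j^2\}.$$

**Lemma 7.** *With overwhelming probability, $\sum_{i\in I_j(z)}Y_i(z)\le Cjn$ for all $j\ge1$ and all unit $z$.*

*Proof.* Fix $j$, a point $u\in N_j$, and $\nu>0$. Membership in $I=I_j(u)$ is predictable. By Corollary 6(b) and Markov's inequality, except with probability $e^{-\nu}$,
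$$\sum_{i\in I}Y_i(u)\le-\tfrac12\tau_j^2|I|+\nu/b_0.$$
Similarly, since $Ee^{|G|}\le e^2$, a fixed unit vector $v$ satisfies $\sum_{i\in I}|a_i\cdot v|\le2|I|+\nu$ except with probability $e^{-\nu}$. If this holds on a $\frac12$-net, then $\sum_{i\in I}|a_i\cdot v|\le4|I|+2\nu$ for every unit $v$.

On these events, every $z$ with $\pi_j(z)=u$ satisfies
$$\sum_{i\in I}Y_i(z)\le-\tfrac12\tau_j^2|I|+\nu/b_0+\tfrac18\tau_j^2(4|I|+2\nu)\le C\nu.$$
Take $\nu$ to be a large multiple of $jn$, and apply a union bound over $j$, $u$ and the $\frac12$-net. □

**Lemma 8.** *With overwhelming probability, $\int e^{\beta L(z)}d\sigma(z)\le e^{Cn}$.*

*Proof.* Define the predictable weights $\mu_i(z)=\sum_{j\ge1}2^{-j}\mathbf 1[i\in I_j(z)]\in[0,1]$. We claim that $\mu_i(z)\ge\min(1,C_1\sqrt{D_i(z)})$.

We may assume $D_i(z)>0$. Let $j$ be least with $D_i(z)\ge2\tau_j^2$. As $D_i$ is 1-Lipschitz, $i\in I_{j'}(z)$ for all $j'\ge j$, so $\mu_i(z)\ge2^{1-j}$. This settles the case $j=1$. If $j>1$, then $C_1\sqrt{D_i(z)}<\sqrt2\,C_1\tau_{j-1}\le2^{1-j}$, which proves the claim.

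Now write
$$L(z)=\sum_i(1-\mu_i(z))Y_i(z)+\sum_i\mu_i(z)Y_i(z)+Z,\qquad Z=\sum_i\big(\ell(s_i,a_i\cdot\zeta_i)+D_i(\zeta_i)\big).$$
We bound the three terms in turn.

By Corollary 6(a) and Fubini's theorem, $\int\exp\big(\beta\sum_i(1-\mu_i)Y_i\big)d\sigma$ has expectation at most 1. So it is at most $e^n$ with overwhelming probability.

By Lemma 7, the second term is at most $\sum_j2^{-j}Cjn\le Cn$ for all $z$.

Finally, $Z$ is a sum of martingale differences bounded by $|a_i\cdot\zeta_i|+C$. Thus $Ee^{\lambda Z}\le e^{C\lambda^2m}$ for $0\le\lambda\le1$, and $\Pr[Z>n]\le e^{-cn^2/m}$. □

### 3.3 Putting it together

**Lemma 9.** *With overwhelming probability, for every choice of signs $s_i$ and every unit $z$,*
$$\ln\int e^{\beta L}d\sigma\ge\beta L(z)-\frac n2\ln\kappa-Cn.$$

*Proof.* Let $\vartheta=\sqrt{n/m}$ and $f(u)=\vartheta\min(1,\vartheta^2/u^2)$. We may assume that $\|A\|\le3\sqrt m$ and that all $\|a_i\|\le2\sqrt n$.

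We first bound $\sum_if(a_i\cdot z)$. We have $Ef(G)\le2\vartheta^2$ and $Ee^{f(G)/\vartheta}\le\exp(2Ef(G)/\vartheta)$. So for fixed $z$ the sum is at most $4n+\vartheta\nu$, except with probability $e^{-\nu}$. Take $\nu=n\ln(3/\vartheta^2)+n$, which satisfies $\vartheta\nu\le Cn$, and apply a union bound over a $\vartheta^2$-net. As $f$ is 2-Lipschitz, leaving the net costs at most $6m\vartheta^2=6n$. Hence $\sum_if(a_i\cdot z)\le Cn$ for all unit $z$.

Let $z'$ be uniform on the cap $\{\|z'-z\|\le\vartheta\}$. This cap has measure at least $(\vartheta/3)^n$. Write $z'=(1-b)z+\xi$ with $\xi\perp z$, so that $0\le b\le\vartheta^2$ and $\|\xi\|\le\vartheta$.

Given $A$, the variable $X_i=a_i\cdot\xi$ is symmetric and $E|X_i|^3\le C\vartheta^3$. Since $\frac12(|u+X|+|u-X|)=|u|+(|X|-|u|)_+$,
$$E\,h(s_i,u+X_i)\ge h(s_i,u)-E\min\big(|X_i|,|X_i|^3/u^2\big)\ge h(s_i,u)-Cf(u).$$
Thus $E\,L(z')\ge L(z)-\vartheta^2|Az|-C\sum_if(a_i\cdot z)\ge L(z)-Cn$. Jensen's inequality on the cap finishes the proof. □

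Lemmas 8 and 9 give $L(z)\le\frac n{4\varphi_0}\ln\kappa+Cn$ for all unit $z$. Note that $1/(4\varphi_0)=2tc^*$. If at most $\rho m$ answers are wild, then
$$H(z)\le2t\big((\rho-\rho^*)m+c^*n\ln\kappa+Cn\big).$$
The safety claim of Theorem 4 now follows from Lemma 1.

### 3.4 LP decoding fails beyond the threshold

Let $\kappa$ be large, and let $\rho=\rho^*-\varepsilon$ with $0<\varepsilon\le(\ln\kappa)/\kappa$. The curator divides the queries into $J=\lfloor\kappa\rfloor$ blocks of $n$, and answers any leftover queries truthfully. For $1\le j\le J$ set
$$\lambda_j=\frac1{2\varphi_0(j+2)},\qquad\theta_j^2=\sum_{l=j}^J\lambda_l^2\le\frac\pi{2(j+1)}<1,$$
and let $\lambda_0=\sqrt{1-\theta_1^2}$. Let $w(u)=\operatorname{sgn}(u)$ if $|u|>t_\rho$, and $w(u)=-\operatorname{sgn}(u)$ otherwise. This is the slope of $h(s_\rho(u),\cdot)$ at $u$.

Starting from a fixed unit vector $u_0$, the curator builds orthonormal vectors $u_0,u_1,\dots$ and estimates $z_j=\sum_{l\le j}\lambda_lu_l$. In block $j$ it acts as follows.

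1. On query $a_i$ it computes $g_i=a_i\cdot z_{j-1}/\|z_{j-1}\|$, and answers with error $e_i=s_\rho(g_i)$.
2. After the block it computes $v_j=n^{-1/2}P_j\sum_iw(g_i)a_i$, where $P_j$ projects orthogonally to $u_0,\dots,u_{j-1}$. It sets $u_j=v_j/\|v_j\|$.

This curator is interactive. With probability $1-o(1)$ it gives at most $(\rho+o(1))m$ wild answers. We evaluate $H$ at the unit vector $z=z_J$.

Let $A_j$ be the matrix of block $j$, and condition on the earlier blocks and on $g=(g_i)$. Write $w=(w(g_i))$ and $Q=I-ww^T/n$. The matrix $A_jP_j$ is standard Gaussian on the range of $P_j$. It is the sum of the independent matrices $n^{-1/2}wv_j^T$ and $QA_jP_j$.

The vector $z-z_{j-1}$ lies in the range of $P_j$ and has norm $\theta_j$. It is determined by $v_j$ and the later blocks, so it is independent of $QA_jP_j$. Hence, jointly with $g$, the vector $A_jz$ is distributed as
$$\sqrt{1-\theta_j^2}\;g+\lambda_j\frac{\|v_j\|}{\sqrt n}\,w+\theta_jQg',\tag{6}$$
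where $g'$ is an independent standard Gaussian vector.

In probability, $\|v_j\|/\sqrt n\to1$ and $\|Qg'-g'\|/\sqrt n\to0$. Since $h(s,\cdot)$ is 1-Lipschitz, the contribution of block $j$ to $H(z)/n$ converges in probability to
$$E\,h\big(s_\rho(G),\,U_{\theta_j}+\lambda_jw(G)\big).$$

The shift by $\lambda_jw(G)$ raises $h$ by exactly $\lambda_j$, unless $\operatorname{sgn}(G)U_{\theta_j}<\lambda_j$. That event has probability at most $\lambda_j+\arcsin(\theta_j)/\pi\le2\theta_j$, and on it $h$ falls by at most $\lambda_j$. By (5), the limit is at least
$$\lambda_j-\varphi_0\theta_j^2-2t\varepsilon-\big(4\lambda_j\theta_j+\theta_j^4+C\varepsilon^2\big).$$
The terms in parentheses sum over $j$ to $O(1)$. The leftover queries are independent of $z$ and also contribute $O(1)$. Finally $\sum_j\theta_j^2=\sum_jj\lambda_j^2$, so
$$\sum_j(\lambda_j-\varphi_0\theta_j^2)\ge\sum_{j=1}^J\frac1{4\varphi_0(j+2)}\ge2tc^*\ln\kappa-C.$$
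With probability $1-o(1)$, therefore, $H(z)/n\ge2t(c^*\ln\kappa-\varepsilon\kappa)-C$. This is positive for $\varepsilon=(c^*\ln\kappa-C_0)/\kappa$ if $C_0$ is large enough. By Lemma 1 every rate above $\rho$ is fatal, which completes the proof of Theorem 4. □

### 3.5 Omniscient curators

For comparison only, we check that the bound of [18] has the right order for omniscient curators.

**Proposition 10.** *For large $\kappa$, the rate $\rho^*-c/\sqrt\kappa$ is fatal for omniscient curators.*

*Proof.* Let $\rho=\rho^*-\varepsilon$. Compute $u_1$ as above, treating all $m$ queries as one block. Let $z=\sqrt{1-\theta^2}\,u_0+\theta u_1$ for a small constant $\theta$, and put $\lambda=\theta/\sqrt\kappa$. The curator now chooses $e_i=s_\rho(a_i\cdot z-\lambda w(g_i))$.

The argument for (6) shows that $H(z)/m\to E\,h(s_\rho(U_\theta),U_\theta+\lambda w(G))$. The shift gains $\lambda$ unless $|U_\theta|<\lambda$ or one of $0,\pm t_\rho$ separates $G$ from $U_\theta$. This exception has probability $O(\theta)$. Without the shift the expectation is at least $-C\varepsilon$, by the case $\theta=0$ of (5). So the limit is at least $\lambda/2-C\varepsilon$, which is positive when $\varepsilon\sqrt\kappa$ is a small constant. □

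## 4. LP DECODING: NON-INTERACTIVE CURATORS

Let $\operatorname{hub}_\chi(u)=u^2-(|u|-\chi)_+^2$ be the Huber function, and define
$$\Psi(\rho)=\inf_{r\ge0}\,\sup_{\chi\ge0}\Big\{E\big[\operatorname{hub}_\chi(rG+G')\,\mathbf 1[|G|\le t_\rho]\big]-4\chi r\varphi(t_\rho)-\rho\chi^2\Big\}.$$

**Theorem 11.** *Let $0<\rho<\rho^*$ and $\kappa>1$. For non-interactive curators, $\rho$ is safe if $\kappa\Psi(\rho)>1$ and fatal if $\kappa\Psi(\rho)<1$. Moreover, $\Psi(\rho^*-\varepsilon)=(1+o(1))\,\varepsilon/c^*$ as $\varepsilon\to0$.*

We first treat a single direction. We then show that an arbitrary release depends, in effect, on a bounded number of directions.

### 4.1 A single direction

Let $\mathcal W(0)=[-1,1]$ and $\mathcal W(\pm1)=\{\pm1\}$, so that $h(s,u)=\min_{w\in\mathcal W(s)}wu$. Put
$$F_\chi(s,u)=\max_{w\in\mathcal W(s)}(-2\chi wu-\chi^2w^2).$$
This equals $\operatorname{hub}_\chi(u)$ if $s=0$, and $-2\chi su-\chi^2$ otherwise. In both cases it is concave in $\chi\geq0$.

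Let $S\in\{-1,0,1\}$ be a random variable with $\Pr[S\ne0]>0$. Call a random variable $W$ *admissible* if $W\in\mathcal W(S)$, and write $\|W\|_2=(EW^2)^{1/2}$. Exchanging suprema gives, for square-integrable $U$,
$$\Lambda(S,U):=\sup_{\chi\ge0}EF_\chi(S,U)=\sup_{W\text{ admissible}}\frac{(E[WU])_-^2}{EW^2}.\tag{7}$$
In this notation, $\Psi(\rho)=\inf_{r\ge0}\Lambda(s_\rho(G),rG+G')$.

**Lemma 12.** *Suppose $0<\rho<\rho^*$ and $\kappa\Psi(\rho)>1$. There is $\eta=\eta(\rho,\kappa)>0$ with the following property. Let $(S,G)$ be independent of $G'$, with $\Pr[S\ne0]\le\rho+\eta$, and let $\theta\in[0,1]$. Then some admissible function $W$ of $(S,G,G')$ satisfies*
$$E[WU_\theta]+\theta\|W\|_2/\sqrt\kappa\le-\eta.$$

*Proof.* Assume first that $\Pr[S\ne0]=\rho$, and let $\theta_0=t(\rho^*-\rho)$. By (1), $Eh(S,U_\theta)\le-2\theta_0$. If $\theta\le\theta_0$, choose $W$ with $WU_\theta=h(S,U_\theta)$. The left side is then at most $-\theta_0$.

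If $\theta>\theta_0$, write $U_\theta=\theta(rG+G')$. The function $f(u)=E\operatorname{hub}_\chi(ru+G')$ is even and convex, and
$$EF_\chi(S,rG+G')\ge Ef(G)-E\big[(f(G)+2\chi r|G|+\chi^2)\,\mathbf 1[S\ne0]\big].$$
The quantity in parentheses is nondecreasing in $|G|$. So the right side is smallest for $S=s_\rho(G)$, where equality holds. Thus $\Lambda(S,rG+G')\ge\Psi(\rho)$.

Fix $\psi$ with $\kappa^{-1/2}<\psi<\sqrt{\Psi(\rho)}$. By (7), some admissible $W$ has $E[WU_\theta]\le-\theta\psi\|W\|_2$. Since $\|W\|_2\ge\sqrt\rho$, the left side is at most $-\theta_0(\psi-\kappa^{-1/2})\sqrt\rho$.

It remains to remove the assumption on $S$. If $\Pr[S\ne0]<\rho$, change $S$ to 1 on a suitable part of $\{S=0\}$. This only shrinks the set of admissible $W$. If $\Pr[S\ne0]>\rho$, change $S$ to 0 on an event of probability at most $\eta$, find $W$, and reset $W$ to the original $S$ on that event. This moves $W$ by at most $2\sqrt\eta$ in $L^2$, and the left side by at most $4\sqrt\eta$. So a small enough $\eta$ works. □

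### 4.2 Reduction to boundedly many directions

**Lemma 13.** *Let $a\sim N(0,I_n)$ and $S\in\{-1,0,1\}$ have any joint law, and let $0<\gamma<1$. There are a subspace $V$ of dimension at most $3/\gamma^4$ and a vector $\tilde a\sim N(0,I_n)$, coupled with $(a,S)$, such that:*

*(a) $P_{V^\perp}\tilde a$ is independent of $(S,P_V\tilde a)$;*

*(b) $E((a-\tilde a)\cdot z)^2\le9\gamma^2$ for every unit $z$.*

*Proof.* Let $B$ be a standard Brownian motion with $B_1=a$, conditionally independent of $S$ given $a$. Put $T=1-\gamma^2$ and write $a=B_T+\gamma N$.

For each value $j$ that $S$ takes with positive probability, let
$$q_j(a)=\Pr[S=j\mid a],\qquad p_j(b)=E\,q_j(b+\gamma N).$$
The function $p_j$ is positive and smooth, and $\nabla p_j(b)=\gamma^{-1}E[N\,q_j(b+\gamma N)]$. Cauchy–Schwarz in the direction of this gradient gives $\|\nabla p_j\|^2\le p_j/\gamma^2$. So $\xi=\nabla\ln p_S(B_T)$ satisfies
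$$E\|\xi\|^2=E\sum_j\frac{\|\nabla p_j(B_T)\|^2}{p_j(B_T)}\le\frac3{\gamma^2}.$$
Let $V$ be spanned by the eigenvectors of $E[\xi\xi^T]$ with eigenvalue above $\gamma^2$. Then $\dim V\le3/\gamma^4$.

Condition on $S=j$ and $P_VB_T=v$. The process $B^\perp=P_{V^\perp}B$ on $[0,T]$ then has the law of Brownian motion reweighted in proportion to $p_j(v+B_T^\perp)$. By Girsanov's theorem it is a Brownian motion $\tilde B$ plus a drift. The drift at time $u$ is the ratio of the heat flows, run for time $T-u$ and evaluated at $B_u^\perp$, of $P_{V^\perp}\nabla p_j(v+\cdot)$ and of $p_j(v+\cdot)$. By Bayes' rule this ratio is
$$\xi_u=E\big[P_{V^\perp}\xi\;\big|\;S,\,P_VB_T,\,B_u^\perp\big].$$
The conditional law of $\tilde B$ does not depend on $(j,v)$. So $\tilde B$ is independent of $(S,P_VB_T)$.

Set $\tilde a=(P_VB_T+\tilde B_T)/\sqrt T$. This vector is standard Gaussian and satisfies (a). Also
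$$a-\tilde a=\gamma N+\int_0^T\xi_u\,du-(1-\sqrt T)\,\tilde a.$$
In any unit direction, each of the three terms has $L^2$ norm at most $\gamma$. For the integral this follows from Jensen's inequality and the choice of $V$. This proves (b). □

### 4.3 Putting it together

Suppose $\kappa\Psi(\rho)>1$. Take $\eta$ from Lemma 12 and set $\gamma=\eta/200$. Condition on the release, so that the pairs $(a_i,s_i)$ are i.i.d. If $\Pr[s_i\ne0]>\rho+\eta$, then with overwhelming probability $e$ is not $(\rho,\alpha)$-small. So assume $\Pr[s_i\ne0]\le\rho+\eta$.

Apply Lemma 13 independently to each row. This gives a matrix $\tilde A$, and a function $\tilde H$ defined with the same signs $s_i$. Let $b_i=a_i-\tilde a_i$. For unit $z$,
$$|H(z)-\tilde H(z)|\le\sum_i\min(|b_i\cdot z|,1/\gamma)+\gamma\|A-\tilde A\|^2.$$
By symmetrization and the contraction principle [23], the supremum of the sum over $z$ has expectation at most
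$$3\gamma m+2E\Big\|\sum_i\pm b_i\Big\|\le3\gamma m+6\gamma\sqrt{mn}\le9\gamma m.$$
Changing one row changes this supremum by at most $1/\gamma$. By the bounded differences inequality, it is at most $10\gamma m$ with overwhelming probability. We may also assume $\|A\|,\|\tilde A\|\le3\sqrt m$. Then $|H-\tilde H|\le46\gamma m$ on the sphere.

Now fix $z_V\in V$ and $\theta\ge0$ with $\|z_V\|^2+\theta^2=1$. Write $\tilde a_i\cdot z_V=\sqrt{1-\theta^2}\,G_i$, with $G_i$ standard normal. Consider
$$\max_{u\perp V,\ \|u\|=\theta}\tilde H(z_V+u)=\max_u\ \min_{w\in\prod_i\mathcal W(s_i)}\big(w\cdot\tilde Au+w\cdot\tilde Az_V\big).$$
By Lemma 13(a), Fact 3 applies conditionally on all $(s_i,P_V\tilde a_i)$. In the comparison problem choose $w_i=W(s_i,G_i,g_i)$, with $W$ from Lemma 12. The comparison value is then at most
$$\sum_iw_i\big(\sqrt{1-\theta^2}\,G_i+\theta g_i\big)+\theta\|w\|\,\|g'\|.$$
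The summands are i.i.d. and dominated in magnitude by a standard normal. Also $|w_i|\le1$, and $g'$ has dimension at most $n$. By Lemma 12, the value is below $-\eta m/2$ with overwhelming probability. By Fact 3, so is the maximum above, up to equality.

Take a union bound over a $\gamma$-net of the pairs $(z_V,\theta)$. Its size does not depend on $n$. Since $\tilde H$ is $3m$-Lipschitz, every unit $z$ satisfies
$$H(z)\le-\eta m/2+3\gamma m+46\gamma m\le-\eta m/4.$$
By Lemma 1, $\rho$ is safe.

### 4.4 LP decoding fails below the critical ratio

Suppose $\kappa\Psi(\rho)<1$. Choose $r$ with $\Lambda(s_\rho(G),rG+G')<1/\kappa$.

We twice use a standard property of concave functions. If concave functions of $\chi\ge0$ converge locally uniformly to a limit that tends to $-\infty$, then their suprema converge. First, this shows that the inequality persists for some $\rho'<\rho$.

The curator fixes a unit vector $u_0$ and uses $e_i=s_{\rho'}(G_i)$, where $G_i=a_i\cdot u_0$. With probability $1-o(1)$ it gives between 1 and $\rho m$ wild answers. By the minimax theorem,
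$$\max_{u\perp u_0,\ \|u\|\le1}H(ru_0+u)=\min_{w\in\prod_i\mathcal W(s_i)}\ \max_{u\perp u_0,\ \|u\|=1}\Big(w\cdot Au+r\sum_iw_iG_i\Big).$$
Condition on the $G_i$, and apply Fact 3 with $w$ as the outer variable. The comparison value is $\min_w(w\cdot X+\|w\|\,\|g\|)$. Here $X_i=rG_i+g_i'$, and $g$ has dimension $n-1$.

Let $\Lambda_m$ be the quantity (7) for the empirical law of the pairs $(s_i,X_i)$. Then $w\cdot X\ge-\sqrt{m\Lambda_m}\,\|w\|$. By the law of large numbers and the property above, $\Lambda_m$ converges in probability to a number below $1/\kappa$.

Since $\|g\|^2/m\to1/\kappa$ and $\|w\|\ge1$, the comparison value tends to infinity in probability. So with probability $1-o(1)$, $H$ takes a positive value. Hence $\rho$ is fatal.

### 4.5 The critical ratio near $\rho^*$

Let $\rho=\rho^*-\varepsilon$, $S=s_\rho(G)$ and $\theta=(1+r^2)^{-1/2}$, so that $rG+G'=U_\theta/\theta$. Let $D$ be as in (5).

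For the lower bound, use (7) with $|W|=1$ and $WU_\theta=h(S,U_\theta)$. This gives
$$\Lambda(S,U_\theta/\theta)\ge\frac{(2t\varepsilon+D)^2}{\theta^2}\ge\frac{\varphi_0(2t\varepsilon+D)^2}{D(1+C\sqrt D)}.$$
If $D\le\sqrt\varepsilon$, this is at least $(1-o(1))\,8t\varphi_0\varepsilon$. Otherwise it is at least $c\sqrt\varepsilon$, which is larger.

For the upper bound take $\theta^2=2t\varepsilon/\varphi_0$. By (5), $\mu:=-Eh(S,U_\theta)\le(4t+o(1))\varepsilon$. Every admissible $W$ satisfies
$$-E[WU_\theta]\le\mu-E[(1-|W|)\,|U_\theta|].$$
If the left side is positive, then $E(1-|W|)\le\Pr[|U_\theta|\le\sqrt\mu]+\sqrt\mu=o(1)$, so $\|W\|_2=1-o(1)$. By (7), $\Lambda\le(1+o(1))\mu^2/\theta^2\le(1+o(1))\,8t\varphi_0\varepsilon$.

As $8t\varphi_0=1/c^*$, Theorem 11 is proved. □

## 5. THE COMPRESSED SENSING REGIME

We now let the redundancy $\delta=1-1/\kappa$ tend to zero. In this regime interaction gains the curator nothing to first order.

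**Theorem 14.** *For every $\gamma\in(0,1)$ and all sufficiently small $\delta>0$, the rate $(1-\gamma)\,\delta/(2\ln(1/\delta))$ is safe for interactive curators. The rate $(1+\gamma)\,\delta/(2\ln(1/\delta))$ is fatal even for non-interactive curators.*

*Proof.* The second claim is the weak threshold of [14], and it also follows from Theorem 11. Taking $r=0$ gives, as $\rho\to0$,
$$1-\Psi(\rho)\ge\min_{\chi\ge0}\big\{\rho(1+\chi^2)+(1-\rho)E(|G|-\chi)_+^2\big\}=(2+o(1))\,\rho\ln(1/\rho).$$
At the stated rate this exceeds $\delta$.

For the first claim, let $\rho$ be the stated rate. Put $k=\lfloor\rho m\rfloor$, $d=m-n$ and $\eta=\gamma/100$. Let $q=Bd$, where $B$ is a large integer depending only on $\gamma$. Let $A_1$ consist of the first $m-q$ rows and $A_2$ of the last $q$. We use only that the answers to $A_1$ are given before $A_2$ is seen.

For a sign pattern $s$ with at most $k$ nonzero entries, let
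$$\mathcal C_s=\Big\{y\in\mathbb R^m:\ \|y\|=1,\ \sum_ih(s_i,y_i)\ge-\eta\sqrt k\Big\}.$$
It suffices to show that the range of $A$ misses $\mathcal C_s$ for the curator's pattern. Indeed, then $H(z)\le-\eta\sqrt k\,\|Az\|$. By Fact 2(a) we may assume $\|Az\|\ge(\sqrt m-\sqrt n)/2$ for unit $z$, so Lemma 1 applies.

*The first rows.* Split $y=(y_1,y_2)$ in the same way as $A$. Define $My=(\sqrt q\,A_1^+y_1,\ y_2)$, where $A_1^+$ is the pseudoinverse.

For fixed $y_1\ne0$, the ratio $\|y_1\|^2/\|A_1^+y_1\|^2$ is chi-squared with $q-d+1$ degrees of freedom. To see this, rotate $y_1$ to a coordinate vector. The ratio is then the squared distance from one row of $A_1$ to the span of the others. So for a fixed unit $y$ and large $B$, we have $|\|My\|^2-1|\le\eta/2$ except with probability $2e^{-c\eta^2q}$.

Let $k'=\lceil k/\eta^2\rceil$. Take a $\frac14$-net of the unit vectors on each support of size $k'$. Together these nets have at most $(12em/k')^{k'}\le e^{Cd/\eta^2}$ points. If $B\ge C/\eta^4$, then with overwhelming probability
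$$(1-\eta)\|y\|\le\|My\|\le(1+\eta)\|y\|\quad\text{for all $k'$-sparse }y.\tag{8}$$
Fix such an $A_1$, and fix a pattern $s$.

Every $y\in\mathcal C_s$ has $|y|\le3\sqrt k$. Sort its entries by magnitude and cut them into groups of $k'$. The $\ell_2$ norms of all groups after the first sum to at most $|y|/\sqrt{k'}\le3\eta$. So (8) gives $\|My\|\ge1-7\eta$.

*The width.* Let $\mathcal T=\{My/\|My\|:y\in\mathcal C_s\}$. For a standard Gaussian vector $g$, each entry of $\tilde g=M^Tg$ is a centered normal with standard deviation at most $1+\eta$, by (8).

Put $\chi=(1+\eta)\sqrt{2\ln(1/\rho)}$. Let $p_i=-\chi s_i$ if $s_i\ne0$, and otherwise let $p_i$ be $\tilde g_i$ truncated to $[-\chi,\chi]$. For $y\in\mathcal C_s$ we have $p\cdot y\le-\chi\sum_ih(s_i,y_i)\le\eta\chi\sqrt k$. Hence
$$g\cdot My\le\|\tilde g-p\|+\eta\chi\sqrt k.$$
Let $\Delta=\rho m(2+2\ln(1/\rho))$. Since $E(|G|-u)_+^2\le e^{-u^2/2}$ for $u\geq0$, we get $E\|\tilde g-p\|^2\le(1+\eta)^2\Delta$. As $\delta\to0$ we have $\Delta=(1-\gamma+o(1))d$. For small $\delta$, therefore,
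$$\operatorname{wd}(\mathcal T)\le\frac{(1+\eta)^2}{1-7\eta}\sqrt\Delta\le(1-\gamma/4)\sqrt d.$$

*The last rows.* The space $A_2(\ker A_1)$ is a uniformly random subspace of $\mathbb R^q$ of dimension $q-d$. Using extra randomness, realize it as the kernel of a standard Gaussian $d\times q$ matrix $\Gamma_2$. Let $\Sigma=(\Gamma_2\Gamma_2^T)^{1/2}$ and $\Pi=\Sigma^{-1}\Gamma_2$, so that $\Pi$ has orthonormal rows.

The restrictions of $A_2$ to $\ker A_1$ and to $(\ker A_1)^\perp$ are independent. So the restriction $\Gamma_1$ of $\Pi A_2$ to $(\ker A_1)^\perp$ is standard Gaussian and independent of $\Gamma_2$.

Projecting a set does not increase its width. By Fact 2, except with probability $Ce^{-c\gamma^2d}$, the eigenvalues of $\Sigma$ lie within $2\sqrt d$ of $\sqrt q$, and every $\tau=(\tau_1,\tau_2)\in\mathcal T$ satisfies
$$\|\Gamma_2\tau_2-\Gamma_1\tau_1\|\ge\gamma\sqrt d/8,\qquad\|\Gamma_2\tau_2\|\le2\sqrt d.$$

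Suppose that some $y\in\mathcal C_s$ lies in the range of $A$. Then $y_2-A_2A_1^+y_1\in A_2(\ker A_1)$. So the corresponding $\tau$ satisfies $\Gamma_1\tau_1=\sqrt q\,\Pi\tau_2$, and
$$\|\Gamma_2\tau_2-\Gamma_1\tau_1\|=\|(I-\sqrt q\,\Sigma^{-1})\Gamma_2\tau_2\|\le\frac{4\sqrt d}{\sqrt B-2}.$$
For large $B$ this is a contradiction.

*The union bound.* Given $A_1$ and the curator's coins, the first $m-q$ signs are fixed. They have at most $(2eq/k)^k$ completions with at most $k$ nonzero entries. As $\delta\to0$ we have $k/d\to0$, so this number is $e^{o(d)}$. For small $\delta$, the union bound over completions leaves an exponentially small failure probability. □

## 6. PRIVACY IMPLICATIONS

Let $x\in\{0,1\}^n$, and round $x'$ to the nearest binary vector. At most $4\|x'-x\|^2$ entries come out wrong. Theorems 4 and 11 thus give the following.

**Corollary 15.** *For every $\gamma>0$ and all sufficiently small $\varepsilon>0$ there is a constant $K$ with the following property. An attacker asks an interactive curator $\lceil(1+\gamma)c^*n\ln(1/\varepsilon)/\varepsilon\rceil$ Gaussian queries, one at a time, and rounds the output of LP decoding. With overwhelming probability, if the errors are $(\rho^*-\varepsilon,\alpha)$-small, then all but $K\alpha^2$ entries of $x$ are recovered. Against a non-interactive curator, $\lceil(1+\gamma)c^*n/\varepsilon\rceil$ queries suffice.*

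For $\alpha=o(\sqrt n)$ this is blatant non-privacy in the sense of [15]. The attacker never adapts its queries. The saving over $n/\varepsilon^2$ comes only from not revealing them early.

## 7. CONCLUSIONS

We have found the non-interactive critical ratio at every rate below $\rho^*$, and the interactive threshold asymptotically as $m/n\to\infty$ and as $m/n\to1$. We have not determined the interactive threshold at intermediate ratios, and we have not shown that it is sharp there.

Our proofs use Gaussian queries. Our lower bounds are for the linear program without the constraints $0\le x'_j\le1$ that are available for a binary database. It remains open whether the same constant $c^*$ governs approximate reconstruction with those constraints, or with $\pm1$ queries. It is also open whether another distribution on non-adaptive query sequences avoids the factor $\ln(m/n)$.
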